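# Tight High Probability Bounds for Non-Convex Stochastic Gradient Descent with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent with momentum (SGDM) is a standard method for training non-convex models. Under sub-Weibull noise with tail parameter $\theta$ and stepsizes $ct^{-1/2}$, its known high probability bound on the average square gradient norm is of the order $\log T\log^{2\theta}(1/\delta)/\sqrt T$, or larger. In this paper, we determine the worst-case error up to constants that depend only on $\theta$. Firstly, we prove matching upper and lower bounds for all small non-increasing stepsizes, with no boundedness assumption on the gradient. The product of logarithms above becomes a sum. Then, we enlarge the range of $c$ from order $(1-\gamma)^3/L$ to $\sqrt{1-\gamma}/L$, where $\gamma$ is the momentum parameter, and again prove matching bounds. They show that momentum is strictly beneficial for this schedule. For $\theta>1/2$, the confidence factor of optimally tuned SGD is $\log^{\theta}(1/\delta)$, whereas SGDM attains $\log^{\theta/3}(1/\delta)\log^{1/3}T$. Finally, under the Polyak-Łojasiewicz condition, we show that heavy tails affect only a lower-order term.

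## 1 Introduction

Most machine learning models are fitted by stochastic first-order methods, and SGDM (Polyak, 1964) is among the most common. A model is often trained only once. It is therefore important to know how large the error of a single run can be at a prescribed confidence level $1-\delta$.

From the perspective of upper bounds, Li & Orabona (2020) analyze SGDM under sub-Gaussian noise. Our starting point is Theorem 3.1 of Anonymous (n.d.), which treats sub-Weibull noise; see also Li et al. (2026). For $\eta_t=ct^{-1/2}$ with $c\le(1-\gamma)^3/(4L(3-\gamma))$, it bounds the average square gradient norm by $\mathcal O(\log T\log^{2\theta}(1/\delta)/\sqrt T)$, with an additional term if $\theta>1$. For $\theta>1/2$ it also assumes that $\eta_t\|\nabla F_S(x_t)\|$ is uniformly bounded.

The sub-Weibull bounds for SGD of Li & Liu (2022) and Madden et al. (2024) have the same multiplicative form. Liu et al. (2023) obtain additive bounds for SGD with sub-Gaussian noise. Recent work considers other noise models for SGD: lognormal-type tails (Tong et al., 2026), distance-dependent moments (Wu, 2026), and long-term tail decay (Armacki et al., 2026). Yamada et al. (2026) study SGDM with heavy-tailed noise in expectation.

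From the perspective of lower bounds, Drori & Shamir (2020) show that the rate $T^{-1/2}$ of SGD cannot be improved. To our knowledge, the joint dependence on the confidence, the tail, the stepsizes and the momentum has not been determined, even for $\gamma=0$. Moreover, Remark 3.2 of Anonymous (n.d.) leaves open whether SGDM can be proved better than SGD in this setting. Our contributions are as follows.

1) We determine the worst-case high probability error for every non-increasing schedule with $\eta_1\le(1-\gamma)^2/(8L)$. For the parameters of Anonymous (n.d.), the exact order is $(\log T+\log^{2\theta}(1/\delta))/\sqrt T$. A constant stepsize gives $1/\sqrt T+\log^{\max\{1,\theta\}}(1/\delta)/T$.

2) For $\eta_t=ct^{-1/2}$, we determine the worst-case error for all $c\le\sqrt{1-\gamma}/L$, after an explicit burn-in. Its form changes at $c=(1-\gamma)^{3/2}/L$.

3) We deduce that, for this schedule, tuned SGDM has a smaller order of error than SGD with any choice of $c$.

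4) Under the Polyak-Łojasiewicz condition, we obtain the leading term $\log(1/\delta)/T$ for every $\theta$.

Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a loss and let $S=\{z_1,\dots,z_n\}$ be a fixed dataset. The empirical risk is $F_S(x)=\frac1n\sum_if(x;z_i)$, and $F_S^*=\inf F_S$. Probabilities refer to the indices drawn by the following algorithm, which is SGD when $\gamma=0$.

**Algorithm 1 (SGDM).** Fix $\gamma\in[0,1)$ and stepsizes $\eta_t>0$. Set $x_1=m_0=0$. For $t=1,\dots,T$, draw $j_t$ independently and uniformly from $[n]$ and set
$$m_t=\gamma m_{t-1}+\eta_t\nabla f(x_t;z_{j_t}),\qquad x_{t+1}=x_t-m_t.$$

We write
$$\beta=1-\gamma,\qquad \alpha_t=\frac{\eta_t}{\beta},\qquad \tau_t=\sum_{s\le t}\alpha_s,\qquad G_t=\nabla F_S(x_t),\qquad \mathcal G_T=\frac1T\sum_{t=1}^T\|G_t\|^2.$$
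The noise is $e_t=\nabla f(x_t;z_{j_t})-G_t$. Throughout, $\delta\le1/e$ and $p=\log(1/\delta)$. Let $q=1/(1-\theta)$ if $\theta<1$ and $q=\infty$ otherwise, so that $1-2/q=\min\{2\theta-1,1\}$. For a set $I$ of times, put
$$\Gamma(I)=p\,\|(\alpha_t)_{t\in I}\|_2^2+p^{2\theta}\|(\alpha_t)_{t\in I}\|_q^2 .$$
The symbols $\lesssim,\gtrsim,\asymp$ and the constants $C,C_1,C_2,\delta_0$ depend only on $\theta$.

### 2.2 Assumptions

**Assumption 2.1.** Each $f(\cdot;z)$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz, and $F_S(0)-F_S^*\le\Delta$.

**Assumption 2.2.** For some $K>0$ and $\theta\ge1/2$, and for all $t$, we have $\mathbb E_{j_t}\exp((\|e_t\|/K)^{1/\theta})\le2$.

For a statistic $X$ of the run, let $Q_\delta[X]$ be the infimum of all $r$ such that $P(X>r)\le\delta$ for every $(d,n,f,S)$ satisfying these assumptions. Thus $Q_\delta[X]$ is the best high probability bound that the assumptions allow.

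**Remark 2.3.** Our upper bounds use only the smoothness of $F_S$, the initial gap, and the fact that $e_t$ is a conditionally sub-Weibull martingale difference. Our lower bounds use finite sums of smooth non-negative losses. The hard problems, including $d$ and $n$, may depend on $T$, $\delta$ and the parameters of the algorithm.

## 3 Main Results

### 3.1 Convergence Bounds for General Stepsizes

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\eta_t$ be non-increasing with $\eta_1\le\beta^2/(8L)$. Let $M$ be the first $t\le T$ with $L\tau_t\ge1$, or $M=T$ if there is none. Then*
$$Q_\delta\Big[\sum_{t=1}^T\alpha_t\|G_t\|^2\Big]\lesssim\Delta+LK^2\Big(\sum_{t=1}^T\alpha_t^2+\Gamma([1,M])\Big).$$
*If $L\tau_T\ge8$ and $\delta\le\delta_0$, the reverse inequality also holds.*

**Corollary 3.2.** *In the setting of Theorem 3.1, the following hold.*

*(1.) Let $\eta_t=ct^{-1/2}$ and regard $L,K,\Delta,c,\gamma$ as fixed. For $T\ge2$, with probability $1-\delta$,*
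$$\mathcal G_T=\mathcal O\Big(\frac{\log T+\log^{2\theta}(1/\delta)}{\sqrt T}\Big).$$
*This order is attained in the worst case for all large $T$ and $\delta\le\delta_0$.*

*(2.) Let $\alpha_t\equiv\alpha$. With probability $1-\delta$,*
$$\mathcal G_T\lesssim\frac{\Delta}{\alpha T}+L\alpha K^2+\frac{K^2}{T}\Big(p+(L\alpha)^{\min\{2\theta-1,1\}}p^{2\theta}\Big).$$
*For $L=K=\Delta=1$ and $\alpha=\min\{\beta/8,T^{-1/2},p^{-\max\{1,\theta\}}\}$, this gives*
$$\mathcal G_T\lesssim\frac1{\sqrt T}+\frac1{\beta T}+\frac{\log^{\max\{1,\theta\}}(1/\delta)}{T}.$$
*No schedule in Theorem 3.1 with $\tau_T\ge8$ has a smaller worst-case order for $\tau_T^{-1}\sum_t\alpha_t\|G_t\|^2$ when $\delta\le\delta_0$.*

**Remark 3.3.** Since $(1-\gamma)^3/(4L(3-\gamma))\le\beta^2/(12L)$, part (1.) covers all three cases of Theorem 3.1 of Anonymous (n.d.). It removes the bound on $\eta_t\|G_t\|$ and the extra term for $\theta>1$, and it replaces the product of logarithms by their sum. For $\gamma=0$ and $\theta=1/2$, the upper bounds recover those of Liu et al. (2023). Theorem 3.1 also shows that the price of confidence is determined by the first $M$ stepsizes, however long the run is.

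### 3.2 Convergence Bounds for Large Stepsizes and the Effect of Momentum

We now keep the schedule $\eta_t=ct^{-1/2}$ and allow much larger $c$. Define
$$a=\frac c\beta,\qquad \kappa=\max\Big\{1,\frac{Lc}{\beta^{3/2}}\Big\},\qquad N=\Big\lceil2+\frac1\beta+\frac1{(La)^2}\Big\rceil .$$

**Theorem 3.4.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\eta_t=ct^{-1/2}$ with $c\le\sqrt{1-\gamma}/L$, and let $T\ge C_0\kappa^6N$ with $C_0=2^{18}$. Then*
$$Q_\delta[\mathcal G_T]\lesssim\frac1{\sqrt T}\left[\frac{\kappa^{1/3}\Delta}{a}+LaK^2\Big(\log\frac TN+\frac{p\log N+p^{2\theta}}{\kappa}\Big)\right].$$
*If $\delta\le\delta_0$, the reverse inequality also holds.*

For SGD one has $\kappa=1$. Momentum makes $\kappa>1$ possible. This divides the confidence term by $\kappa$ and multiplies the initial gap by only $\kappa^{1/3}$.

**Corollary 3.5.** *Let $L=K=\Delta=1$, $\theta>1/2$, $\delta\le\delta_0$ and $T\ge Cp^{16\theta}$. Let $\eta_t=ct^{-1/2}$.*

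*(1.) For SGD with any $c>0$,*
$$Q_\delta[\mathcal G_T]\gtrsim\frac{\sqrt{\log T}+\log^{\theta}(1/\delta)}{\sqrt T},$$
*and a suitable $c$ attains this order.*

*(2.) There are $c$ and $\gamma$ for which SGDM satisfies*
$$Q_\delta[\mathcal G_T]\lesssim\frac{\sqrt{\log T}+\log^{\theta/3}(1/\delta)\log^{1/3}T}{\sqrt T}.$$
*This order is optimal among all pairs $(c,\gamma)$ covered by Theorem 3.4.*

**Remark 3.6.** Take $\theta=1$ and $\delta=1/T$. The bound of Anonymous (n.d.) is $\log^3T/\sqrt T$. Optimally tuned SGD has error of the order $\log T/\sqrt T$, and SGDM attains $\log^{2/3}T/\sqrt T$. If $p$ is a small power of $T$, the gap between the two algorithms is polynomial in $T$.

This answers the question in Remark 3.2 of that work for its algorithm, schedule and error measure. The separation is specific to the schedule: by Corollary 3.2, SGD with a constant stepsize tuned to $T$ and $\delta$ does better still.

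### 3.3 Convergence Bounds with Polyak-Łojasiewicz Condition

**Theorem 3.7.** *Suppose Assumptions 2.1 and 2.2 hold, and $\|\nabla F_S(x)\|^2\ge2\mu(F_S(x)-F_S^*)$ for all $x$, where $0<\mu\le L$. Let $\eta_t=8\beta/(\mu(t+t_0))$ with $t_0\ge64L/(\mu\beta)$, and put $T'=T+t_0$. With probability $1-\delta$,*
$$F_S(x_{T+1})-F_S^*\lesssim\frac{t_0^2\Delta}{T'^2}+\frac{K^2}{\mu T'}\left[\frac L\mu+p+\Big(\frac{L}{\mu T'}\Big)^{\min\{2\theta-1,1\}}p^{2\theta}\right].$$

**Remark 3.8.** For $\theta>1/2$, Theorem 3.5 of Anonymous (n.d.) uses stepsizes of the same form and assumes that $\eta_t\|G_t\|$ is bounded. It gives $p^{\theta+3/2}\log^{1/2}T/T$, with further logarithms if $\theta>1$. Theorem 3.7 gives $\mathcal O(p/T+p^{2\theta}/T^{\min\{2\theta,2\}})$. We do not claim a matching lower bound in this case.

## 4 Conclusions

We have determined the worst-case high probability convergence rate of non-convex SGDM under sub-Weibull noise, both for small non-increasing stepsizes and for a much larger range of stepsizes $ct^{-1/2}$. For the latter schedule, momentum provably reduces the price of confidence. Horizons shorter than the burn-in of Theorem 3.4, and general schedules with large stepsizes, are left open.

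## References

Anonymous. Sharper bounds of non-convex stochastic gradient descent with momentum. Manuscript, n.d.

A. Armacki, D. Bajović, D. Jakovetić, S. Kar, and A. H. Sayed. Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657, 2026.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.

E. D. Gluskin and S. Kwapień. Tail and moment estimates for sums of independent random variables with logarithmically concave tails. *Studia Mathematica*, 1995.

N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

P. Hitczenko, S. Montgomery-Smith, and K. Oleszkiewicz. Moment inequalities for sums of certain independent symmetric random variables. *Studia Mathematica*, 1997.

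S. Li and Y. Liu. High probability guarantees for nonconvex stochastic gradient descent with heavy tails. *ICML*, 2022.

S. Li, P. Tang, B. Zhu, and Y. Liu. High probability bounds for non-convex stochastic optimization with momentum. *ICLR*, 2026.

X. Li and F. Orabona. A high probability analysis of adaptive SGD with momentum. *ICML Workshop on Beyond First Order Methods in ML Systems*, 2020.

Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.

Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. Nguyen. High probability convergence of stochastic gradient methods. *ICML*, 2023.

L. Madden, E. Dall'Anese, and S. Becker. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. *JMLR*, 25(241), 2024.

P. Ochs, Y. Chen, T. Brox, and T. Pock. iPiano: Inertial proximal algorithm for nonconvex optimization. *SIAM Journal on Imaging Sciences*, 2014.

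B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.

Q. Tong, M. Ikeda, and R. Kawasumi. High-probability guarantees for SGD under β-heavy-tailed gradient noise. arXiv:2609.32195, 2026.

W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.

R. Yamada, N. Sato, and H. Iiduka. Vanilla SGD with momentum survives heavy-tailed noise: Convergence analysis without gradient clipping or normalization. arXiv:2607.08104, 2026.

## A Summary of Results

Table 1 lists the bounds on $\mathcal G_T$, with $p=\log(1/\delta)$ and fixed problem parameters.

**Table 1: Summary of Results.**

| Ref. | Stepsize and momentum | Order |
|---|---|---|
| Li & Orabona (2020), $\theta=\frac12$ | $ct^{-1/2}$, fixed $c,\gamma$ | $\mathcal O(\log(T/\delta)\log T/\sqrt T)$ |
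| Anonymous (n.d.) | $ct^{-1/2}$, fixed $c,\gamma$ | $\mathcal O((p^{2\theta}\log T+\mathbb I_{\theta>1}\,p\log^{\theta-1}(T/\delta))/\sqrt T)$ |
| Corollary 3.2 | $ct^{-1/2}$, fixed $c,\gamma$ | $\Theta((\log T+p^{2\theta})/\sqrt T)$ |
| Corollary 3.5 | $ct^{-1/2}$, tuned $c$, $\gamma=0$ | $\Theta((\sqrt{\log T}+p^{\theta})/\sqrt T)$ |
| Corollary 3.5 | $ct^{-1/2}$, tuned $c,\gamma$ | $\Theta((\sqrt{\log T}+p^{\theta/3}\log^{1/3}T)/\sqrt T)$ |
| Corollary 3.2 | tuned constant, fixed $\gamma$ | $\mathcal O(1/\sqrt T+p^{\max\{1,\theta\}}/T)$ |

## B Preliminaries

Let $\mathcal F_t=\sigma(j_1,\dots,j_t)$ and $F_t=F_S(x_t)-F_S^*$. A non-negative $L$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Lg$. Hence $\sqrt{2g}$ is $\sqrt L$-Lipschitz, and $g(x)\le2g(y)+L\|x-y\|^2$.

### B.1 A Concentration Inequality for Sub-Weibull Recursions

Offsetting the variance of a martingale by a negative drift is an idea of Harvey et al. (2019) and Liu et al. (2023). To use it without a moment generating function, we cap the process at the level we wish to prove.

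**Lemma B.1.** *Let $I=[s,s']$. Let $R_t\ge0$ and $h_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable, and let $b_t>0$ be deterministic. Suppose that for $t\in I$,*
$$R_{t+1}\le R_t-D_t+\langle h_t,e_t\rangle+b_t\|e_t\|^2,\qquad\|h_t\|^2\le b_tR_t .$$
*In each case below, the bound holds with probability at least $1-e^{-p}$, conditionally on $\mathcal F_{s-1}$.*

*(a) If $D_t=0$, then*
$$\max_{s\le t\le s'+1}R_t\lesssim R_s+K^2\Big(p\sum_{t\in I}b_t+p^{2\theta}\|(\sqrt{b_t})_{t\in I}\|_q^2\Big).$$

*(b) If $D_t=\|h_t\|^2/A$ and $b_t\le b\le A$ for constants $b$ and $A$, then*
$$\max_{s\le t\le s'+1}R_t\lesssim R_s+K^2\Big(\sum_{t\in I}b_t+pA+p^{2\theta}A^{2/q}b^{1-2/q}\Big).$$

*Proof.* By scaling, take $K=1$. Let $V$ be the asserted right-hand side times a large constant, and let $\lambda=4p/V$. In both cases we may assume $V\ge2R_s$ and $V\ge(48p)^{2\theta}b_t$.

Fix $t$ with $R_t\le V$. Expectations in the next step are conditional on $\mathcal F_{t-1}$. Put
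$$\sigma=\|h_t\|\le\sqrt{b_tV},\qquad\zeta=\|e_t\|,\qquad x=\zeta\sqrt{b_t/V},\qquad Y=\min\{\langle h_t,e_t\rangle+b_t\zeta^2,\,2V\}.$$
Note that $px^{1/\theta}\le\zeta^{1/\theta}/48$, that $\lambda b_t\le1$, and that $\mathbb E[\zeta^ke^{\zeta^{1/\theta}/2}]\le C$ for $k=2,4$. We claim that
$$\log\mathbb Ee^{\lambda Y}\le C_2\big(\lambda b_t+(\lambda\sigma)^2+\mathbb I_{\theta<1}(\lambda\sigma)^q\big).\tag{1}$$
We use the inequality $e^u\le1+u+\frac12u^2e^{\max\{u,0\}}$.

Suppose $\theta\ge1$. Then $Y\le2V\min\{x,1\}\le2Vx^{1/\theta}$, so $\lambda Y\le\zeta^{1/\theta}/2$. Also $\mathbb EY\le Cb_t$ and $Y^2\le2\sigma^2\zeta^2+2b_t^2\zeta^4$. This gives (1).

Suppose $\theta<1$. Then $Y\le\langle h_t,e_t\rangle+U$, where
$$U=V\min\{x^2,2+x\}\le\min\{b_t\zeta^2,\,3Vx^{1/\theta}\}.$$
Thus $2\lambda U\le\zeta^{1/\theta}/2$, and $\mathbb Ee^{2\lambda U}\le1+\mathbb E[2\lambda Ue^{2\lambda U}]\le e^{C\lambda b_t}$. Young's inequality gives $2\lambda\sigma\zeta\le\zeta^{1/\theta}/2+C(\lambda\sigma)^q$. Since $e_t$ is centered,
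$$\mathbb Ee^{2\lambda\langle h_t,e_t\rangle}\le1+C(\lambda\sigma)^2e^{C(\lambda\sigma)^q}\le e^{C(\lambda\sigma)^2+C(\lambda\sigma)^q}.$$
The Cauchy-Schwarz inequality now gives (1).

Let $\tilde R_t$ equal $R_t$ until $R_t$ first exceeds $V$, and equal $V$ from then on. Before that time $D_t\le V$, so $\tilde R_{t+1}-\tilde R_t\le-D_t+Y$.

In case (a), insert $(\lambda\sigma)^2\le16p^2b_t/V$ into (1). The resulting bounds sum to at most
$$C_2\Big(\frac{20p^2}{V}\sum_tb_t+\mathbb I_{\theta<1}\Big(\frac{16p^2}V\Big)^{q/2}\sum_tb_t^{q/2}\Big)\le p,$$
by the choice of $V$ and the identity $(1-\theta)q=1$ for $\theta<1$.

In case (b), the last two terms of (1) are at most
$$\lambda D_t\cdot C_2\Big(\frac{4pA}V+\mathbb I_{\theta<1}\frac{(4p)^{q-1}Ab^{q/2-1}}{V^{q/2}}\Big)\le\lambda D_t,$$
by the choice of $V$ and the identity $\theta q=q-1$ for $\theta<1$. They are cancelled by the drift. The remaining terms sum to $C_2\lambda\sum_tb_t\le p$.

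In both cases, $\mathbb E[e^{\lambda(\tilde R_{s'+1}-R_s)}\mid\mathcal F_{s-1}]\le e^p$. If the level $V$ is exceeded, the exponent is at least $\lambda V/2=2p$. Markov's inequality completes the proof. □

### B.2 Auxiliary Lemmas

We use the familiar auxiliary sequence of the heavy-ball method (Ghadimi et al., 2015; Liu et al., 2020). Let $r_t=m_t/\beta$ and $y_t=x_t-\gamma r_{t-1}$. Then $y_1=0$ and
$$y_{t+1}=y_t-\alpha_t(G_t+e_t),\qquad x_{t+1}=\gamma x_t+\beta y_{t+1}.\tag{2}$$

**Lemma B.2.** *Let $\Phi_t=F_S(y_t)-F_S^*+\frac L2\|r_{t-1}\|^2$ and $v_t=\nabla F_S(y_t)-L\gamma r_{t-1}$. Then $\|v_t\|^2\le4L\Phi_t$ and $\Phi_t\asymp F_t+L\|r_{t-1}\|^2$. If $L\alpha_t\le\beta/8$, then*
$$\Phi_{t+1}\le\Phi_t-\alpha_t\Big(\tfrac14\|G_t\|^2+2L^2\|r_{t-1}\|^2\Big)-\tfrac{\alpha_t}2\|v_t\|^2-\alpha_t\langle v_t,e_t\rangle+2L\alpha_t^2\|e_t\|^2.$$

*Proof.* The first two claims follow from the facts at the start of this appendix. Smoothness and $r_t=\gamma r_{t-1}+\alpha_t(G_t+e_t)$ give
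$$\Phi_{t+1}-\Phi_t\le-\alpha_t\langle v_t,G_t+e_t\rangle+L\alpha_t^2\|G_t+e_t\|^2-\tfrac L2(1-\gamma^2)\|r_{t-1}\|^2.$$
Since $\|v_t-G_t\|\le2L\|r_{t-1}\|$, we have
$$-\langle v_t,G_t\rangle\le-\tfrac12\|v_t\|^2-\tfrac12\|G_t\|^2+2L^2\|r_{t-1}\|^2.$$
Finally, $L\alpha_t^2\|G_t+e_t\|^2\le\frac{\alpha_t}4\|G_t\|^2+2L\alpha_t^2\|e_t\|^2$ and $\frac L2(1-\gamma^2)\ge4L^2\alpha_t$. □

The first inequality below is a noisy form of the classical energy estimate for momentum; compare Ochs et al. (2014).

**Lemma B.3.** *Let $\tilde m_t=\gamma m_{t-1}+\eta_te_t$. Then*
$$\eta_tF_{t+1}+\tfrac{1-L\eta_t}2\|m_t\|^2\le\eta_tF_t+\tfrac12\|\tilde m_t\|^2.\tag{3}$$
*Moreover, for any $\omega>0$ and $\nu=\omega^2/L$,*
$$\nu F_{t+1}+\tfrac12\|m_t\|^2\le e^{2\omega+2L\eta_t/\omega}\big(\nu F_t+\tfrac12\|\tilde m_t\|^2\big).\tag{4}$$

*Proof.* We have $m_t=\tilde m_t+\eta_tG_t$, so $\langle\eta_tG_t,m_t\rangle\ge\frac12\|m_t\|^2-\frac12\|\tilde m_t\|^2$. Together with $F_{t+1}\le F_t-\langle G_t,m_t\rangle+\frac L2\|m_t\|^2$, this gives (3).

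Put $X_t=\sqrt{2\nu F_t}$. Then $\|m_t\|\le\|\tilde m_t\|+(L\eta_t/\omega)X_t$ and $X_{t+1}\le X_t+\omega\|m_t\|$. The linear map $(u,v)\mapsto(u+\epsilon v,v)$ has norm at most $e^\epsilon$. Applying this twice gives (4). □

### B.3 Constructions for the Lower Bounds

Each construction moves the iterate to a plateau of height $V$, and then spends that height on a gentle slope in one extra coordinate. Storing function value in fresh coordinates, as in Lemma B.7, is an idea of Drori & Shamir (2020). In this subsection the stepsizes are non-increasing.

Let $\ell=\lceil1/\beta\rceil$, so that $\gamma^\ell\le1/e$. Let $\chi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\chi'\le3/2$ and $|\chi''|\le6$, and $\chi'\ge1$ on $[1/4,3/4]$.

Call a symmetric law on $\mathbb R^k$ *admissible* if it satisfies $\mathbb E\exp((\|\xi\|/K)^{1/\theta})\le2$ and is either scalar or uniform on a finite set. We say that *level $V$ is attained after time $s$* if there are i.i.d. admissible $\xi_t$ and an $L/4$-smooth $H:\mathbb R^k\to[0,V]$ with $H(0)\le\Delta$, such that the following holds with probability greater than $\delta$. For every sequence $\psi_t\in[1/2,1]$, the recursion
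$$u_1=\bar u_1=0,\qquad\bar u_{t+1}=\bar u_t-\alpha_t\psi_t\nabla H(u_t)+\alpha_t\xi_t,\qquad u_{t+1}=\gamma u_t+\beta\bar u_{t+1}\tag{5}$$
satisfies $H(u_t)=V$ for $s<t\le T$. For example, $H\equiv\Delta$ shows that level $\Delta$ is attained after time $0$.

**Lemma B.4.** *Let $\bar\tau=\max\{\tau_T,1/L\}$. If level $V>0$ is attained after time $s$, then for any weights $\pi_t\ge0$,*
$$Q_\delta\Big[\sum_{t\le T}\pi_t\|G_t\|^2\Big]\ge\frac V{50\bar\tau}\sum_{s<t\le T}\pi_t .$$

*Proof.* Define
$$\tilde F(u,w)=H(u)\Big(\tfrac34-\tfrac14\sin\frac w{\sqrt{V\bar\tau}}\Big).$$
Since $\|\nabla H\|^2\le LV/2$, the diagonal blocks of its Hessian have norm at most $L/4$ almost everywhere, and the off-diagonal block has norm at most $L/\sqrt{32}$. So $\tilde F$ is $L/2$-smooth and non-negative, and $\tilde F(0)\le\Delta$.

Run SGDM with gradients $\nabla\tilde F(x_t)-(\xi_t,0)$. By (2), the $u$-coordinates follow (5). Since $|\partial_w\tilde F|\le\frac14\sqrt{V/\bar\tau}$, (2) also gives $|w_t|\le\frac14\sqrt{V\bar\tau}$. Therefore $|\partial_w\tilde F(x_t)|^2\ge V/(25\bar\tau)$ whenever $H(u_t)=V$. With probability greater than $\delta$, the statistic is at least twice the asserted bound.

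It remains to realize this run as a finite sum. If the law is scalar, replace it by the uniform law on the multiset of the $(i-1)/n'$-quantiles of $|\xi|$, $i\in[n']$, each taken with both signs. This preserves the exponential moment bound, and these laws converge weakly to the original one. The statistic is continuous in $(\xi_t)_{t\le T}$. By the portmanteau theorem, for large $n'$ it still exceeds the asserted bound with probability greater than $\delta$.

Let $S$ be the resulting symmetric multiset of vectors $z=-(\xi,0)$. Only finitely many iterates are reachable. Choose a bounded odd $\varphi$ that is the identity on an open interval containing all reachable values of $\langle z,x_t\rangle$, with $|\varphi'|\le1$ and $|\varphi''|\max_{z\in S}\|z\|^2\le L/2$. Set
$$f(x;z)=\tilde F(x)+\varphi(\langle z,x\rangle)+\sup|\varphi|.$$
Then $f\ge0$, the difference $F_S-\tilde F$ is constant, and Assumptions 2.1 and 2.2 hold. Algorithm 1 produces the run above. □

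**Lemma B.5.** *Let $D>0$ and $s+2\ell\le T$, and put*
$$V=\frac{D^2}{1536}\min\Big\{L,\frac1{\tau_{s+2\ell}}\Big\},\qquad H_D(u)=V\chi(8u/D-1).$$
*Then $H_D$ is $L/4$-smooth. Suppose that $u_1=0$, $u_{t+1}=\gamma u_t+\beta\bar u_{t+1}$ and*
$$\bar u_{t+1}=Z_t-\sum_{i\le t}\alpha_i\psi_iH_D'(u_i),$$
*where $\psi_i\in[0,1]$, $Z_t\ge-D$ for all $t$, and $Z_t\ge3D/4$ for $t\ge s$. Then $u_t\ge D/4$, and so $H_D(u_t)=V$, for all $t>s+2\ell$.*

*Proof.* We have $|H_D''|\le384V/D^2\le L/4$ and $0\le H_D'\le12V/D$. So the sum is at most $D/8$ for $t\le s+2\ell$. As long as this bound holds, $\bar u_{t+1}\ge-9D/8$, and $\bar u_{t+1}\ge5D/8$ if $t\ge s$. For $t\ge s+2\ell$ this gives
$$u_{t+1}\ge\tfrac58D-\tfrac{14}8D\gamma^{2\ell}\ge D/4 .$$
Then $H_D'(u_{t+1})=0$, so the sum does not increase. The claim follows by induction. □

The two norms in $\Gamma$ are those in the moment estimates of Gluskin & Kwapień (1995) and Hitczenko et al. (1997). We prove the lower estimate that we need directly.

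**Lemma B.6.** *Let $\delta\le\delta_0$, $s+2\ell\le T$ and $\Gamma([1,s])\ge C_1\sum_{t\le T}\alpha_t^2$. Then a level $V\gtrsim K^2\Gamma([1,s])\min\{L,1/\tau_{s+2\ell}\}$ is attained after time $s+2\ell$.*

*Proof.* Take $K=1$, and write $\alpha=(\alpha_t)_{t\le s}$ and $Z_t=\sum_{i\le t}\alpha_i\xi_i$. We first find an admissible scalar law and $D\asymp\Gamma([1,s])^{1/2}$ with $P(|Z_s|\ge D)\ge8\delta$.

If $(p/4)^\theta\|\alpha\|_q\le2\sqrt p\|\alpha\|_2$, take a centered Gaussian law with a small variance depending on $\theta$. This works because a standard Gaussian exceeds $\sqrt p$ in absolute value with probability at least $8e^{-p}$ for large $p$.

Otherwise, take $P(\xi\ge x)=\frac12\exp(-2x^{1/\theta})$ for $x\ge0$. Choose $k_t\ge0$ with
$$\sum_{t\le s}k_t^{1/\theta}=p/4,\qquad\sum_{t\le s}\alpha_tk_t=(p/4)^\theta\|\alpha\|_q .$$
This is the equality case of Hölder's inequality if $\theta<1$, and uses a single coordinate if $\theta\ge1$. Let $J=\{t:k_t\ge1\}$. Outside $J$ we have $k_t^2\le k_t^{1/\theta}$, so these times contribute at most $\sqrt p\|\alpha\|_2$ to the second sum. Hence $D:=\sum_{t\in J}\alpha_tk_t\asymp\Gamma([1,s])^{1/2}$. The event that $\xi_t\ge k_t$ on $J$ and the rest of $Z_s$ is non-negative has probability at least $\frac12e^{-3p/4}\ge8\delta$.

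By symmetry, with probability at least $4\delta$ the walk $Z_t$ first leaves $(-D,D)$ by time $s$, and does so upward. For large $C_1$, Kolmogorov's inequality shows that it then stays within $D/4$ of its exit value until time $T$, with conditional probability at least $1/2$. Lemma B.5 applies on this event. □

**Lemma B.7.** *If $L\alpha_{s_1}\le\beta/8$ and $s_1\le s_2\le T$, then a level $V\gtrsim LK^2\sum_{t=s_1}^{s_2}\alpha_t^2$ is attained after time $s_2+\ell$.*

*Proof.* Let $k=T^2$ and $K_0=K(\log2)^\theta$. Let $\xi_t$ be $K_0$ times a uniformly random signed coordinate vector of $\mathbb R^k$. With probability greater than $1/2$, no coordinate is chosen twice. We work on this event. Define
$$g(u)=\frac L{100}\sum_{i\in\mathbb Z}16^i\chi\Big(\frac{|u|}{2\cdot4^i}-1\Big),\qquad H(u)=V\chi\Big(\frac1V\sum_{j=1}^kg(u^{(j)})\Big).$$
The function $g$ is $0.015L$-smooth, non-decreasing on $\mathbb R_+$, and has $g'(0)=0$. It is constant on each $[4^i,2\cdot4^i]$, with value at least $L16^i/1600$. The sum $\Sigma=\sum_jg(u^{(j)})$ satisfies $\|\nabla\Sigma\|^2\le0.03L\Sigma$. So $H$ is smooth with constant $1.5\cdot0.015L+6\cdot0.03L\le L/4$.

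Consider the coordinate chosen at a time $t\in[s_1,s_2]$, and drop its index. By symmetry, assume the sign is positive. Then $u_t=0$ and $\bar u_{t+1}=\rho:=K_0\alpha_t$. As long as $\bar u$ stays non-negative, $u$ lies in $[0,\rho]$. During this time $\bar u$ is non-increasing, and each step lowers it by at most
$$\frac{\beta}{8L}\cdot1.5\cdot0.015L\rho\le\frac{\beta\rho}{320}.$$
The identity $u_{i+1}-\bar u_{i+1}=\gamma(u_i-\bar u_i)+\gamma(\bar u_i-\bar u_{i+1})$ then gives $u_i-\bar u_i\le\rho/320$.

Let $u_\circ\in(\rho/16,\rho/4]$ be a power of $4$. For $t<i\le t+\ell$ we have $\bar u_i\ge0.99\rho$. Hence $u_{t+\ell}\ge0.99(1-1/e)\rho\ge u_\circ$.

Suppose now that $u_i,\bar u_i\ge u_\circ$. If $u_i\le2u_\circ$, then $g'(u_i)=0$ and $\bar u_{i+1}=\bar u_i$. Otherwise $\bar u_{i+1}\ge2u_\circ-\rho/160\ge u_\circ$. In both cases $\bar u_{i+1}\ge u_\circ$, and therefore $u_{i+1}\ge u_\circ$.

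By induction, $g(u_i)\ge10^{-6}L\rho^2$ for all $i\ge t+\ell$. The choice $V=10^{-6}LK_0^2\sum_{t=s_1}^{s_2}\alpha_t^2$ proves the lemma. □

## C Proof of Main Results

Each upper bound uses Lemma B.1 at most five times, on consecutive intervals. We apply it with $p+2\le3p$ in place of $p$, so the total failure probability is at most $\delta$.

### C.1 Proof of Theorem 3.1

*Proof.* The proof has two parts.

**(1.) Upper bound.** We allow a later starting time, which is needed in Section C.3. Suppose $L\alpha_{s+1}\le\beta/8$. Let $I=(s,s']$ be the shortest initial segment of $(s,T]$ with $L\sum_{t\in I}\alpha_t\ge1$, or all of $(s,T]$ if there is none. We show that
$$\sum_{s<t\le T}\alpha_t\|G_t\|^2\lesssim\Phi_{s+1}+LK^2\Big(\sum_{s<t\le T}\alpha_t^2+\Gamma(I)\Big).\tag{6}$$

Let $R_t=\Phi_t+\frac14\sum_{s<i<t}\alpha_i\|G_i\|^2$. By Lemma B.2, it satisfies the recursion of Lemma B.1 with $h_t=-\alpha_tv_t$, $b_t=4L\alpha_t^2$, and any $D_t\le\|h_t\|^2/(2\alpha_t)$. Part (a) on $I$ gives $R_{s'+1}\lesssim\Phi_{s+1}+LK^2\Gamma(I)$.

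If $s'<T$, apply part (b) on $(s',T]$ with $A=2\alpha_{s'}$ and $b=4L\alpha_{s'}^2$. By monotonicity, $\sum_{t\in I}\alpha_t^k\ge\alpha_{s'}^{k-1}/L$ for every $k\ge2$. Therefore
$$A\le2L\|(\alpha_t)_{t\in I}\|_2^2,\qquad A^{2/q}b^{1-2/q}\le4L\|(\alpha_t)_{t\in I}\|_q^2,$$
where the second inequality is immediate if $q=\infty$. This proves (6). Taking $s=0$ and using $\Phi_1\le\Delta$ gives the upper bound.

**(2.) Lower bound.** Here $\bar\tau=\tau_T$. By Lemma B.4 with $\pi_t=\alpha_t$, it suffices to dominate each term by a level attained after a time $s$ with $\tau_s\le\tau_T/2$. Level $\Delta$ is attained after time $0$.

Let $s_2$ be the first time with $\tau_{s_2}\ge\tau_T/4$. Monotonicity gives $\sum_{t\le s_2}\alpha_t^2\ge\frac14\sum_{t\le T}\alpha_t^2$. Also $\tau_{s_2+\ell}\le\tau_T/4+3/(8L)\le\tau_T/2$. Lemma B.7 with $s_1=1$ gives the term $LK^2\sum_t\alpha_t^2$.

If $\Gamma([1,M])<C_1\sum_t\alpha_t^2$, we are done. Otherwise we apply Lemma B.6 with $s=M$, noting that $L\tau_{M+2\ell}\le1+(2\ell+1)\beta/8\le2$. □

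### C.2 Proof of Corollary 3.2

*Proof.* In part (1.), $M$ is bounded independently of $T$ and $\delta$, so $\Gamma([1,M])=\mathcal O(p^{2\theta})$. Divide the bound of Theorem 3.1 by $T\alpha_T$. The lower bound is the case $\kappa=1$ of Theorem 3.4, proved below.

In part (2.), the upper bounds follow from $M\le2/(L\alpha)$. For optimality, let $L=K=\Delta=1$. Every schedule under consideration satisfies
$$\tau_T\le\frac{\beta T}8,\qquad\sum_{t\le T}\alpha_t^2\ge\frac{\tau_T^2}T,\qquad\sum_{t\le M}\alpha_t^2\ge\frac{\tau_M^2}M\ge\frac{\tau_T}T,\qquad\alpha_1\ge\frac{\tau_T}T.$$
So the lower bound of Theorem 3.1, divided by $\tau_T$, is at least a constant times
$$\frac1{\tau_T}+\frac{\tau_T}T+\frac pT+\frac{p^{2\theta}\tau_T}{T^2}\gtrsim\frac1{\beta T}+\frac1{\sqrt T}+\frac{p+p^\theta}T .\qquad\square$$

### C.3 Proof of Theorem 3.4

*Proof.* Put
$$P_*=p\log N+p^{2\theta},\qquad V_*=\kappa^{1/3}\Delta+La^2K^2\big(\log(T/N)+P_*/\kappa\big).$$
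We must show that $Q_\delta[\mathcal G_T]\asymp V_*/(a\sqrt T)$. The definitions give $\kappa\le1/\beta$ and $La\le\kappa\sqrt\beta$, with equality in the latter if $\kappa>1$. We also have
$$\Gamma([1,CN])\lesssim a^2P_*\le\Gamma([1,N]),\tag{7}$$
because $\sum_tt^{-q/2}$ converges for $q>2$, while the two terms of $\Gamma$ coincide for $q=2$.

Let $\omega=\kappa^{2/3}\beta\le1$ and $\nu=\omega^2/L$. Then $Lc\le\omega^{3/2}$. Define
$$t_1=64\lceil1/\omega\rceil\ \le\ t_2=64\lceil1/\beta\rceil\ \le\ t_3=64\lceil\kappa^2/\beta\rceil .$$
These times coincide if $\kappa=1$. In all cases, $t_2\le64N$, $t_3<T$ and $L\alpha_{t_3}\le\beta/8$. Parts (1.) to (4.) prove the upper bound, and part (5.) proves the lower bound.

**(1.) Steps $t\le t_1$.** Let $E_t=\nu F_t+\frac12\|m_{t-1}\|^2$ and $\epsilon_t=2\omega+2L\eta_t/\omega$. By (4),
$$E_{t+1}\le e^{\epsilon_t}\big(E_t+\gamma\eta_t\langle m_{t-1},e_t\rangle+\tfrac12\eta_t^2\|e_t\|^2\big).\tag{8}$$
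Here $\sum_{t\le t_1}\epsilon_t\le2\omega t_1+4Lc\sqrt{t_1}/\omega\lesssim1$. The process $R_t=\exp(-\sum_{i<t}\epsilon_i)E_t$ satisfies the conditions of Lemma B.1(a) with $b_t=2\eta_t^2$. By (7),
$$\max_{t\le t_1+1}E_t\lesssim E_*:=\nu\Delta+c^2K^2P_* .$$
In particular, $F_t\lesssim E_*/\nu=\Delta+La^2K^2P_*/\kappa^{4/3}\le V_*$ for these $t$.

If $\kappa=1$, then $\nu=\beta^2/L$, so $\Phi_{t_3+1}\lesssim E_{t_1+1}/\nu\lesssim V_*$, and we go directly to part (4.). In parts (2.) and (3.) we assume $\kappa>1$.

**(2.) Steps $t_1<t\le t_2$.** Let $E_t'=\eta_tF_t+\frac12\|m_{t-1}\|^2$. Since $\eta_{t_1+1}\le c\sqrt\omega\le\nu$, we have $E'_{t_1+1}\le E_{t_1+1}$.

For these steps $L\eta_t\le1/8$. By (3) and $\eta_{t+1}\le\eta_t$, the process $E'_t$ satisfies (8) with $\epsilon_t=2L\eta_t$. The assumption $Lc\le\sqrt\beta$ gives $\sum_{t\le t_2}\epsilon_t\le4Lc\sqrt{t_2}\lesssim1$. As in part (1.), $E_t'\lesssim E_*$ for $t_1<t\le t_2+1$. Since $\eta_{t_2+1}\asymp\kappa\beta^2/L$, we obtain
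$$F_t\le E'_t/\eta_{t_2+1}\lesssim\kappa^{1/3}\Delta+La^2K^2P_*/\kappa\le V_* .$$

**(3.) Steps $t_2<t\le t_3$.** Let
$$W_t=F_t+\frac{1-L\eta_{t-1}}{2\eta_{t-1}}\|m_{t-1}\|^2.$$
Then $W_{t_2+1}\le E'_{t_2+1}/\eta_{t_2+1}\lesssim V_*$. For $t>t_2$,
$$\frac{\eta_t}{\eta_{t-1}}-L\eta_t\ge1-\frac1t-L\eta_t\ge1-\frac\beta{64}-\frac\beta8 .$$
This is at least $\gamma^2+\beta/2$, and also at least $1/2$. Hence $\|m_{t-1}\|^2\le4\eta_tW_t$, and (3) gives
$$W_{t+1}\le W_t-\frac{\|m_{t-1}\|^2}{4\alpha_t}+\langle\gamma m_{t-1},e_t\rangle+\frac{\eta_t}2\|e_t\|^2 .$$
Apply Lemma B.1(b) with $h_t=\gamma m_{t-1}$, $b_t=4\eta_t$ and $b=A=4\alpha_{t_2}$. Here
$$\sum_{t\le t_3}b_t\lesssim c\sqrt{t_3}\asymp La^2,\qquad A\asymp a\sqrt\beta=La^2/\kappa .$$
So $F_t\le W_t\lesssim V_*$ for $t_2<t\le t_3+1$. Since $\eta_{t_3}\le\beta^2/(8L)$, we also get $\Phi_{t_3+1}\lesssim W_{t_3+1}\lesssim V_*$.

**(4.) Steps $t>t_3$.** Apply (6) with $s=t_3$.

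If $\kappa=1$, the segment $I$ ends by time $C(t_3+(La)^{-2})\lesssim N$. So $\Gamma(I)\lesssim a^2P_*$ by (7). Also $\sum_{t>t_3}\alpha_t^2\le a^2\log T\le a^2(\log(T/N)+P_*)$.

If $\kappa>1$, then $(La)^{-2}<1/\beta$. So $N\le t_3$ and $\sum_{t>t_3}\alpha_t^2\le a^2\log(T/N)$. Since $L\sum_{t\in I}\alpha_t\le2$,
$$\|(\alpha_t)_{t\in I}\|_q^2\le\sum_{t\in I}\alpha_t^2\le\frac{2\alpha_{t_3}}L\le\frac\beta{L^2}=\frac{a^2}{\kappa^2}.$$

In both cases, $\sum_{t>t_3}\alpha_t\|G_t\|^2\lesssim V_*$. For $t\le t_3$ we have $\|G_t\|^2\le2LF_t\lesssim LV_*$. Thus
$$\sum_{t\le T}\|G_t\|^2\lesssim\Big(Lt_3+\frac{\sqrt T}a\Big)V_*\lesssim\frac{\sqrt T}aV_*,$$
because $Lat_3\lesssim\kappa^3/\sqrt\beta\le\sqrt T$. This proves the upper bound.

**(5.) Lower bound.** Since $L\tau_T\ge La\sqrt N\ge1$, we have $\bar\tau=\tau_T\asymp a\sqrt T$. By Lemma B.4 with $\pi_t=1/T$, it suffices to dominate each term of $V_*$ by a level attained after a time at most $T/2$. We will use
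$$N+2\ell\le3N\le T/2,\qquad L\tau_{3N}\lesssim La\sqrt N\lesssim\kappa .\tag{9}$$

*The logarithmic term.* Apply Lemma B.7 with $s_1=t_3$ and $s_2=\lfloor T/4\rfloor$. Since $t_3\le128\kappa^2N$ and $T\ge2^{18}\kappa^6N$,
$$\sum_{t=s_1}^{s_2}\alpha_t^2\ge a^2\log\frac T{4t_3}\ge\frac{a^2}2\log\frac TN .$$

*The confidence term.* If Lemma B.6 applies with $s=N$, then (7) and (9) give a level $V\gtrsim La^2K^2P_*/\kappa$. If it does not apply, then $P_*\le C(\log N+\log(T/N))$. For $p\ge2C$ this implies $P_*\le2C\log(T/N)$, so the logarithmic term dominates.

*The initial gap.* Level $\Delta$ is always attained, so we may assume that $\kappa$ exceeds a large absolute constant. Take $\xi_t=0$ and set
$$\rho=5\sqrt{\Delta/L},\qquad D=\kappa^{2/3}\rho/50,\qquad s=\lceil(Lc)^{-2/3}\rceil\le\ell .$$
Let $H=H_0+H_D$, where $H_0(u)=\Delta\chi(3/4-u/\rho)$ and $H_D$ is as in Lemma B.5. By (9), the height of $H_D$ is $V\gtrsim LD^2/\kappa\asymp\kappa^{1/3}\Delta$. For large $\kappa$ we have $D/8\ge\rho$ and $V\ge\Delta$. The two summands then have disjoint supports, so $H$ is $L/4$-smooth with values in $[0,V]$, and $H(0)\le\Delta$.

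On $[0,\rho/2]$, the force $-\psi_tH'$ lies between $L\rho/50$ and $3L\rho/50$. Solving (5) gives
$$u_{t+1}=-\sum_{i\le t}\alpha_i(1-\gamma^{t-i+1})\psi_iH'(u_i),$$
and $\alpha_i(1-\gamma^{t-i+1})\le t\eta_i$. By induction, $0\le u_{t+1}\le0.12\,Lct^{3/2}\rho\le\rho/2$ for $t<s$. The sequence $Z_t=-\sum_{i\le t}\alpha_i\psi_iH_0'(u_i)$ is non-negative and non-decreasing, and
$$Z_s\ge\frac{La\sqrt s\,\rho}{50}\ge\frac{(Lc)^{2/3}\rho}{50\beta}=D .$$
Lemma B.5 shows that level $V$ is attained after time $s+2\ell$. □

### C.4 Proof of Corollary 3.5

*Proof.* Let $\Lambda=\log T$ and $Y=\max\{\Lambda,p^{2\theta}\}$. The assumption on $T$ ensures $T\ge8C_0Y^8$. Since $\theta>1/2$ and $p\le Y^{1/(2\theta)}$, we have $p\log N\lesssim Y$ whenever $N\le5Y^2$.

**(1.)** Let $\gamma=0$. If $c\le1$ and $T\ge C_0N$, Theorem 3.4 gives
$$\sqrt T\,Q_\delta[\mathcal G_T]\gtrsim1/c+cY\ge2\sqrt Y.$$
If $c\le1$ and $T<C_0N$, then $c\lesssim T^{-1/2}$ and $\bar\tau\lesssim1$. Lemma B.4 with level $\Delta$ gives $Q_\delta[\mathcal G_T]\gtrsim1\ge\sqrt{Y/T}$. If $c>1$, apply Theorem 3.4 to the subclass of $(1/c)$-smooth losses, for which $N=4$. This gives $\sqrt T\,Q_\delta[\mathcal G_T]\gtrsim Y$.

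Finally, $c=Y^{-1/2}$ has $N\le5Y$, and it attains $\sqrt{Y/T}$ by Theorem 3.4.

**(2.)** Choose
$$\kappa=Y/\Lambda,\qquad a=\kappa^{1/6}/\sqrt\Lambda,\qquad\beta=\kappa^{-5/3}/\Lambda,\qquad c=a\beta .$$
Then $c/\beta^{3/2}=\kappa$, $c\le\sqrt\beta$, $N\le5Y^{5/3}$ and $\kappa^6N\le5Y^8$. Theorem 3.4 gives
$$\sqrt T\,Q_\delta[\mathcal G_T]\lesssim\kappa^{1/6}\sqrt\Lambda=\max\{\sqrt\Lambda,\ p^{\theta/3}\Lambda^{1/3}\}.$$

Conversely, take any pair covered by Theorem 3.4. If $N\le\sqrt T$, the weighted AM-GM inequality gives
$$T\,Q_\delta[\mathcal G_T]^2\gtrsim\kappa^{1/3}\Lambda+\kappa^{-2/3}p^{2\theta}\ge\max\{\Lambda,\ \Lambda^{2/3}p^{2\theta/3}\}.$$
If $N>\sqrt T$, put $X=\kappa^{1/3}/a+a$. Then $N\le3+2\kappa^2/a^2\le3+2X^{10}$. Hence $\sqrt T\,Q_\delta[\mathcal G_T]\gtrsim X\gtrsim T^{1/20}$. This is at least the asserted order, since $p^{\theta/3}\le T^{1/48}$. □

### C.5 Proof of Theorem 3.7

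*Proof.* The choice of $t_0$ gives $L\alpha_t\le\beta/8$. Since $\|\nabla F_S(y_t)\|^2\le2\|G_t\|^2+2L^2\|r_{t-1}\|^2$, the Polyak-Łojasiewicz condition implies
$$\tfrac14\|G_t\|^2+2L^2\|r_{t-1}\|^2\ge\tfrac\mu4\Phi_t .$$
Let $w_t=(t+t_0-1)(t+t_0-2)$. Then $w_{t+1}(1-\mu\alpha_t/4)=w_t$ and $w_{t+1}\le2w_t$.

Multiply the inequality of Lemma B.2 by $w_{t+1}$. The process $R_t=w_t\Phi_t$ then satisfies the conditions of Lemma B.1(b) with
$$h_t=-w_{t+1}\alpha_tv_t,\qquad b_t=b=512L/\mu^2,\qquad A=16T'/\mu\ge b .$$
Indeed, $\|h_t\|^2\le8L\alpha_t^2w_{t+1}R_t\le bR_t$ and $2\alpha_tw_{t+1}\le A$. So with probability $1-\delta$,
$$w_{T+1}\Phi_{T+1}\lesssim t_0^2\Delta+K^2\big(Tb+pA+p^{2\theta}A(b/A)^{1-2/q}\big).$$
Dividing by $w_{T+1}\asymp T'^2$ and using $F_{T+1}\lesssim\Phi_{T+1}$ proves the theorem. □
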